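# A Complexity Threshold for Convex Minimization Based on Approximate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function on $\mathbb R^n$, with a minimizer in the unit ball, from a black box that returns exact function values and $\varepsilon$-subgradients. The choice of the $\varepsilon$-subgradient may depend on earlier calls. Bundle methods reach accuracy $\varepsilon$ in this setting. We prove that in high dimension the cost of every method, randomized or not, is much larger below this accuracy than the cost of a cutting plane method above it. For functions whose directional Lipschitz rates have mean at most one, a small accuracy $\delta>\varepsilon$ takes $O(n\log(n/(\delta-\varepsilon)))$ calls. For small $\delta<\varepsilon$ and $n\ge C\min\{\delta,\varepsilon-\delta\}^{-18}$, the optimal number of calls is $n/\delta^2$ up to logarithmic factors, whatever the size of $\varepsilon$. For 1-Lipschitz functions and a suitable $\varepsilon$ of order $n^{-2/9}$, accuracy $0.99\,\varepsilon$ requires $\Omega(n^{10/9}/\log n)$ calls.

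**Keywords:** approximate subgradient, convex programming, nonsmooth optimization, oracle complexity, lower bound

## 1. Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and attains its minimum $\bar f$ in the Euclidean unit ball. For $\varepsilon>0$ let

$$\partial_\varepsilon f(x)=\{g\in\mathbb R^n\mid f(z)\ge f(x)+g^T(z-x)-\varepsilon\ \text{ for all } z\in\mathbb R^n\}.$$

The only access to $f$ is a black box which, when called at $x$, returns

$$f(x)\quad\text{and some}\quad g\in\partial_\varepsilon f(x).\tag{2}$$

The choice of $g$ is arbitrary. In particular it may depend on earlier calls, as happens when subgradients from nearby points are reused or an inner solver is warm-started.

Kiwiel [8] solved (1) with errors that the method can control. Hintermüller [6] introduced the model (2), in which the error is fixed, and gave a proximal bundle method whose function values satisfy $\lim f(x^k)\le\bar f+\varepsilon$. The later theory of inexact bundle methods [9, 14] and inexact gradient methods [4] likewise gives guarantees down to a level set by the error.

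In [6], $\varepsilon$-optimality is described as the best outcome to be expected from $\varepsilon$-subgradients. This cannot be a statement about solvability, since the exact values in (2) suffice to reach any accuracy [15, 17]. It is a question of cost. A cutting plane method reaches an accuracy slightly above $\varepsilon$ with a nearly linear number of calls. Can a method that combines the two kinds of information in (2) reach an accuracy slightly below $\varepsilon$ at a comparable cost?

Known lower bounds do not decide this. For function values alone, Kerger [7] proved a nearly quadratic bound for deterministic methods. Zhang, Zhang, Qi and Lin [19] showed that randomized methods need $n\min\{n,\delta^{-2}\}$ values, up to a logarithm, to minimize a Lipschitz function over the ball to accuracy $\delta$. If their functions are scaled until $g=0$ is an admissible answer on the ball, the bound becomes $n\min\{n,(\varepsilon/\delta)^2\}$. This is only linear in $n$ when $\delta$ is a fixed fraction of $\varepsilon$. For functions with a larger range, the black box has to return informative vectors, and the difficulty is to limit what they reveal.

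We show that the answer is negative. Consider the functions whose Lipschitz rate in a random unit direction has mean at most one. For small $\delta$, Theorem 3 shows that the optimal number of calls is

$$O\Big(n\log\frac{n}{\delta-\varepsilon}\Big)\quad\text{if }\delta>\varepsilon,\qquad\qquad \frac n{\delta^2}\ \text{ up to powers of }\log n\quad\text{if }\delta<\varepsilon,$$

where the second statement assumes $n\ge C\min\{\delta,\varepsilon-\delta\}^{-18}$. Thus the threshold lies at the accuracy reached in [6], with constant one. Below it, an error slightly larger than $\delta$ is as harmful, up to logarithms, as an arbitrarily large one.

For the usual class of 1-Lipschitz functions, Theorem 4 gives a lower bound of order $n\varepsilon^{3/2}/(\delta^2\log n)$ when $\varepsilon$ is small, $\delta\le0.99\,\varepsilon$ and $n\ge C\delta^{-2}\varepsilon^{-5/2}$. To our knowledge, these are the first superlinear lower bounds for randomized methods that improve on $\varepsilon$ by a constant factor. The lower bounds are the main contribution. The upper bounds combine known techniques and serve to show sharpness.

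Our hard function is the maximum of random linear functions and a penalty for leaving a hidden subspace. Related constructions appear in lower bounds for parallel methods [2] and for methods with limited memory [12]. Random perturbations of a hard instance are used in [1]. The product structure of the posterior and the control of its mean, which enter Lemmas 4 and 6, are due to [19] in the case of function values alone. The new elements are the black box of Section 3 and the estimates in Lemmas 5, 7 and 8, which show that it rarely has to give anything away.

Section 2 defines the problem classes and proves the upper bounds. Section 3 constructs the hard function and its black box. Section 4 collects facts on restricted Gaussian vectors. Section 5 contains the complexity analysis and the main theorems, and Section 6 lists what remains open.

## 2. Problem classes and upper bounds

Throughout, $n\ge2$, and $c,C$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm. The orthogonal projection onto a subspace $S$ is $P_S$.

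The Lipschitz rate of $f$ in the direction $d$ is

$$\ell_f(d):=\sup\{|g^Td|\mid g\in\partial f(x),\ x\in\mathbb R^n\}.$$

Among the convex functions with a minimizer in the unit ball, let $\mathcal L$ contain those for which the *maximum* of $\ell_f$ over the unit sphere is at most one. Let $\mathcal M\supset\mathcal L$ contain those for which its *mean* is at most one.

A method is a randomized measurable rule that makes at most $T$ calls, at arbitrary points, and then outputs a point $\hat x$. It may know $\varepsilon$ and $\delta$, and its computations are free. We write $T_{\mathcal M}(n,\varepsilon,\delta)$ for the least $T$ such that some method achieves $f(\hat x)\le\bar f+\delta$ with probability at least $2/3$ for every $f\in\mathcal M$ and every black box (2). The number $T_{\mathcal L}\le T_{\mathcal M}$ is defined in the same way.

Let $f\in\mathcal M$ and $Q:=\{q\mid q^Td\le\ell_f(d)\text{ for all }d\}$. This set is convex and symmetric. It contains every $\varepsilon$-subgradient $g$, because $t\,g^Td\le t\,\ell_f(d)+\varepsilon$ for all $t>0$. For a standard normal vector $G$ we have $\mathbb E|q^TG|=\sqrt{2/\pi}\,\|q\|$, and therefore

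$$\mathbb E\sup_{q\in Q}q^TG\le\mathbb E\,\ell_f(G)\le\sqrt n,\qquad \|q\|\le2\sqrt n\quad\text{for all }q\in Q.\tag{3}$$

The next lemma recovers a gradient from few difference quotients, as in compressed sensing [3]. Calls at distant points supply the required elements of $Q$.

**Lemma 1.** *Let $f\in\mathcal M$, $x\in\mathbb R^n$, $\rho>0$, $y=x+\rho G$ and $k\in\mathbb N$. With $2k+1$ calls one can compute $\bar q\in Q$ such that $\mathbb E\|\bar q-\nabla f(y)\|^2\le Cn/k$.*

**Proof:** The gradient $p:=\nabla f(y)$ exists almost surely. Let $A$ be a $k\times n$ standard normal matrix with rows $\alpha_l^T$, and put $b_l:=(f(y+\tau\alpha_l)-f(y))/\tau$. By convexity and (3),

$$0\le b_l-\alpha_l^Tp\le\alpha_l^T\big(\nabla f(y+\tau\alpha_l)-\nabla f(y)\big)\le4\sqrt n\,\|\alpha_l\|.$$

Given $\alpha_l$, the laws of $y$ and $y+\tau\alpha_l$ have total variation distance at most $\tau\|\alpha_l\|/\rho$. Hence $\mathbb E(b_l-\alpha_l^Tp)^2\le16n\tau\,\mathbb E\|\alpha_l\|^3/\rho$. Fix $\tau>0$ so small that $\mathbb E\|b-Ap\|^2\le n$.

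Start with $e_0:=0$. For $l=1,\dots,k$ put $d_l:=-A^Te_{l-1}$, let $q_l$ be the vector returned at $y+\varepsilon\sqrt k\,d_l/\|d_l\|$ (at $y$ if $d_l=0$), and set $e_l:=e_{l-1}+Aq_l-b$. Adding the inequalities that define $p$ and $q_l$ as a subgradient and an $\varepsilon$-subgradient gives $(p-q_l)^Td_l\le\|d_l\|/\sqrt k$. Thus

$$e_{l-1}^T(Aq_l-b)\le\beta\|e_{l-1}\|,\qquad \beta:=\|A\|/\sqrt k+\|Ap-b\|,$$

and $\mathbb E\beta^2\le4n$.

Let $Y:=\sup_{z\in2Q}\big|\|Az\|-\sqrt k\|z\|\big|$. The matrix deviation inequality [11] states that

$$Y\le C\Big(\mathbb E\sup_{z\in 2Q}z^TG+t\sup_{z\in2Q}\|z\|\Big)$$

with probability at least $1-2e^{-t^2}$, for every $t\ge0$. So $\mathbb EY^2\le Cn$ by (3).

We have $\|Aq_l-b\|\le\Gamma:=4\sqrt{kn}+Y+\beta$, whence $\|e_l\|^2\le(\|e_{l-1}\|+\beta)^2+\Gamma^2$. By induction, $\|e_l\|\le l\beta+\sqrt l\,\Gamma$. The average $\bar q$ of the $q_l$ satisfies $A(\bar q-p)=e_k/k+b-Ap$. Consequently

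$$\sqrt k\,\|\bar q-p\|\le Y+2\beta+\Gamma/\sqrt k\le2Y+3\beta+4\sqrt n.\qquad\square$$

**Theorem 1.** *Let $0<\delta\le1/2$ and $\varepsilon>0$.*

*(a) If $\delta>\varepsilon$, then $T_{\mathcal M}(n,\varepsilon,\delta)\le Cn\log(n/(\delta-\varepsilon))$.*

*(b) For every $\varepsilon$, we have $T_{\mathcal M}(n,\varepsilon,\delta)\le Cn\delta^{-2}\log^2(n/\delta)$.*

**Proof:** (a) Run the center of gravity method [13] from the unit ball. An answer $g=0$ certifies $\varepsilon$-optimality. Otherwise the cut at $x^j$ removes at least the fraction $1/e$ of the volume [5], and each removed point $z$ has $f(z)>f(x^j)-\varepsilon$.

Shrink the unit ball towards a minimizer by the factor $\alpha:=(\delta-\varepsilon)/(4\sqrt n)$. By (3), $f\le\bar f+\delta-\varepsilon$ on the shrunken ball. One of its points is removed within $Cn\log(1/\alpha)$ steps. The best iterate is then $\delta$-optimal.

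(b) Put $\rho:=\delta/(100\sqrt n)$ and $f_\rho(x):=\mathbb Ef(x+\rho G)$, so that $f\le f_\rho\le f+\delta/100$. Given $x$, draw $y$ as in Lemma 1. Let $p_j$ be the estimate with $k=2^j$, and let $p_{-1}:=0$. We use a randomized telescoping sum [16],

$$\hat g:=\sum_{j=0}^{m}2^j\chi_j\,(p_j-p_{j-1}),$$

where the $\chi_j$ are independent Bernoulli variables with means $2^{-j}$. Only the terms with $\chi_j=1$ are computed, so the expected number of calls is at most $Cm$. By Lemma 1,

$$\mathbb E\|\hat g\|^2=\mathbb E\|p_m\|^2+\sum_{j=0}^m(2^j-1)\,\mathbb E\|p_j-p_{j-1}\|^2\le Cnm.$$

Moreover $\|\mathbb E\hat g-\nabla f_\rho(x)\|\le\delta/100$ for a suitable $m\le C\log(n/\delta)$.

Take $I$ stochastic gradient steps of size $(nmI)^{-1/2}$, projected onto the unit ball. The usual estimate for the squared distance to a minimizer shows that the average iterate has expected error at most $C\sqrt{nm/I}+3\delta/100$. This is at most $\delta/6$ for some $I\le Cnm/\delta^2$. Abort if the number of calls exceeds six times the bound on its expectation. By Markov's inequality the method fails with probability at most $1/3$. □

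## 3. The hard instance

Let $c_0$ be a sufficiently small and $C_0$ a sufficiently large absolute constant. Up to the end of the proof of Theorem 2, the constants $c,C$ do not depend on them. We fix parameters with

$$0<r\le c_0,\qquad 0<\Delta\le r^3,\qquad n\ge\frac{C_0}{\Delta^2r^{10}},\qquad T\le\frac{c_0\,nr^6}{\Delta^2\log n},\tag{4}$$

and put

$$N:=\Big\lfloor\frac1{16\Delta^2}\Big\rfloor,\qquad D:=\Big\lfloor\frac{r^2n}8\Big\rfloor,\qquad s:=3r^3,\qquad\mu:=n^{-4}.$$

Then $N\ge1/(18\Delta^2)$, $4(N+2)\le n$, $T\le n^2$ and $1/n\le r^2\Delta$. Since $n\ge r^{-16}$, we also have

$$D\ge\frac{r^2n}{16}\ge\frac{C_0N}{r^8},\qquad r^6n\ge n^{5/8},\qquad T\log n\le18c_0\,r^6nN.\tag{5}$$

### 3.1. The function

Let $H\subset\mathbb R^n$ be a uniformly distributed subspace of dimension $D$, and let $P:=P_H$. Given $H$, let $v_1,\dots,v_N$ be independent centered normal vectors with covariance $P/D$. They form the columns of a matrix $V$.

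Let $\mathcal X$ be the product of $(\mathbb R^n)^N$ and the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $\Xi=(\xi_1,\dots,\xi_N,Z)$ be standard normal in $\mathcal X$ and independent of $(H,V)$. Define

$$a_i:=v_i+\mu\xi_i,\qquad B:=I-P+n^{-2}I+\mu Z,\qquad q(x):=\sqrt{\max\{x^TBx,0\}},$$

$$f(x):=\max\big\{a_1^Tx,\ \dots,\ a_N^Tx,\ \ s\,q(x)-\Delta,\ \ 4s(\|x\|-1)\big\}.\tag{6}$$

We call the linear terms *pieces*, and the last two terms the *inner* and the *outer wall*. To approach the minimum, a method must lower all pieces at once. The inner wall hides a piece from trial points that are far from $H$ and only weakly correlated with it. The perturbation $\mu\Xi$ limits what a single exact value can tell about $H$.

Put $\kappa:=\|V^TV-I\|$. The standard bound for Gaussian matrices [18, Chapter 4] and (5) give

$$\mathbb E\kappa\le C\sqrt{N/D}\le Cr^4/\sqrt{C_0}.\tag{7}$$

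Also $\mathbb E\|\Xi\|^2\le2n^2$. Hence the event

$$\mathcal G:=\{\kappa\le r^4/16,\ \|\Xi\|\le n^2\}$$

has probability at least $0.99$. On $\mathcal G$ the matrix $B$ is positive semidefinite, and

$$\|a_i-v_i\|\le n^{-2},\qquad \|x-Px\|\le q(x)\le\|x-Px\|+2\|x\|/n.\tag{8}$$

**Lemma 2.** *On $\mathcal G$, the function $f$ is convex and 2-Lipschitz, and $\ell_f$ has mean at most $13r^3$ on the unit sphere. The minimum is attained in the unit ball, and $\bar f\le-\Delta+1/n$.*

**Proof:** All terms in (6) are convex. Every subgradient lies in the convex hull of the $a_i$ and the ball of radius $4s$, and $\|a_i\|\le2$. For $\|d\|=1$ we get $\ell_f(d)\le4s+(\sum_i(a_i^Td)^2)^{1/2}$. The mean of this bound is at most $4s+2\sqrt{N/n}\le13r^3$.

The point $\tilde x:=-\Delta V(V^TV)^{-1}(1,\dots,1)^T$ lies in $H$. It satisfies $v_i^T\tilde x=-\Delta$ for all $i$, and $\|\tilde x\|^2\le2N\Delta^2\le1/4$. By (8), $f(\tilde x)\le-\Delta+1/n<0$. Outside the unit ball $f$ is positive. □

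### 3.2. The black box

The black box stores a subspace $S\subset H$ and an index set $J$. Initially $S=\{0\}$ and $J=\emptyset$. It treats a call at $x$ as follows.

1. *Projection.* Put $u:=x-P_Sx$. If $\|Pu\|>r\|u\|$, add the vector $Pu$ to $S$ and replace $u$ by $u-Pu$. We call this a *projection step*.
2. *Evaluation.* Find the first term in (6) that attains the maximum. We call it *active*.
3. *Disclosure.* If a piece $i\notin J$ is active and $a_i^Tx>s\|u\|+3r^4$, add $i$ to $J$ and $v_i$ to $S$. We say that piece $i$ is *disclosed*.
4. *Answer.* Return $f(x)$ and

$$g:=\begin{cases}a_i&\text{if a piece }i\in J\text{ is active},\\ 4s\,x/\|x\|&\text{if the outer wall is active},\\ s\,u/\|u\|&\text{otherwise (with } g=0\text{ if }u=0).\end{cases}$$

After step 1 we always have

$$u=x-P_Sx\qquad\text{and}\qquad\|Pu\|\le r\|u\|.\tag{9}$$

**Lemma 3.** *On $\mathcal G$, every answer satisfies $g\in\partial_{\Delta+9r^4}f(x)$.*

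**Proof:** In the first two cases $g\in\partial f(x)$. In the third case $g^Tx=s\|u\|$, and we claim that

$$f(x)\le g^Tx+3r^4.\tag{10}$$

If a piece is active, this holds by step 3. If the inner wall is active, then $4s(\|x\|-1)\le sq(x)\le2s\|x\|$, so $\|x\|\le2$. Since $\|x-Px\|\le\|u\|$, (10) follows from (8).

For $\|z\|\le2$, (8) and (9) give

$$g^Tz=g^T(z-Pz)+(Pg)^Tz\le sq(z)+2sr\le f(z)+\Delta+6r^4.$$

For $\|z\|>2$ we have $g^Tz\le s\|z\|\le4s(\|z\|-1)\le f(z)$. Together with (10), these inequalities prove the lemma. □

## 4. Restricted Gaussian vectors

A random vector is a *restricted Gaussian* if it has a density proportional to $e^{-\|z\|^2/2}$ on a convex set $K$, with respect to Lebesgue measure on the affine hull of $K$. This property is preserved by independent products and by conditioning on a convex event of positive probability. It is also preserved, almost surely, by conditioning on the value of a linear functional.

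**Lemma 4.** *Let $\gamma$ be a restricted Gaussian.*

*(a) For every $\theta$, $\ \mathbb E\exp(\theta^T(\gamma-\mathbb E\gamma))\le\exp(\|\theta\|^2)$.*

*(b) If $\chi$ takes at most $k$ values, then $\mathbb E\|\mathbb E[\gamma\mid\chi]-\mathbb E\gamma\|^2\le4\log k$.*

*(c) If $\lambda$ is a linear functional, then $\mathbb E\|\mathbb E[\gamma\mid\lambda(\gamma)]-\mathbb E\gamma\|^2\le6$.*

**Proof:** We use the Prékopa–Leindler inequality [10]: if nonnegative functions satisfy $\sqrt{F_0(z)F_1(z')}\le F((z+z')/2)$ for all $z,z'$, then $(\int F_0\int F_1)^{1/2}\le\int F$. Let $K_0$, $K_1$ and $K'\supset(K_0+K_1)/2$ be convex sets in parallel affine subspaces. Since

$$\tfrac12\theta^T(z-z')-\tfrac14\big(\|z\|^2+\|z'\|^2\big)\le\tfrac12\|\theta\|^2-\tfrac12\big\|\tfrac{z+z'}2\big\|^2,$$

we obtain

$$\Big(\int_{K_0}e^{\theta^Tz-\|z\|^2/2}\int_{K_1}e^{-\theta^Tz-\|z\|^2/2}\Big)^{1/2}\le e^{\|\theta\|^2/2}\int_{K'}e^{-\|z\|^2/2}.\tag{11}$$

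(a) Take $K_0=K_1=K'=K$ and apply Jensen's inequality to the second integral.

(b) For an event $\mathcal A$ of positive probability, put $d:=\mathbb E[\gamma\mid\mathcal A]-\mathbb E\gamma$. By (a) and Jensen's inequality, $\Pr(\mathcal A)e^{\theta^Td}\le e^{\|\theta\|^2}$. The choice $\theta=d/2$ gives $\|d\|^2\le4\log(1/\Pr(\mathcal A))$. Now average over the values of $\chi$, whose entropy is at most $\log k$.

(c) We may assume that $\lambda$ is not constant on $K$. Let $p(\tau)$ be the density of $\lambda(\gamma)$, and let $m(\tau)$ be the mean of $\gamma$ on the slice $\{\lambda=\tau\}$. Apply (11) to the slices at $\tau$, $\tau'$ and $(\tau+\tau')/2$, with $\theta=(m(\tau)-m(\tau'))/2$. Jensen's inequality yields

$$\sqrt{p(\tau)p(\tau')}\ e^{\|m(\tau)-m(\tau')\|^2/8}\le p\Big(\frac{\tau+\tau'}2\Big).\tag{12}$$

Dropping the exponential and integrating over $\tau$ shows that $p\le4/(\int\sqrt p)^2$ everywhere. For independent $\tau,\tau'$ with density $p$, (12) therefore gives $\mathbb E\exp(\|m(\tau)-m(\tau')\|^2/8)\le4$. Hence

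$$\mathbb E\|m(\tau)-\mathbb E\gamma\|^2=\tfrac12\,\mathbb E\|m(\tau)-m(\tau')\|^2\le4\log4<6.\qquad\square$$

## 5. Complexity analysis

Fix a deterministic method that makes exactly $T$ calls, and run it on the random instance of Section 3. We extend its rules arbitrarily to all sequences of answers, so the run is also defined outside $\mathcal G$. We never condition on $\mathcal G$.

We first show that projection steps are rare. We then show that half of the pieces remain almost unknown, even to an observer who is given $H$.

### 5.1. Projection steps

Let $R$ be the number of projection steps. Each one increases $\dim S$, so $R\le D$.

**Lemma 5.** *The probability that $\mathcal G$ occurs and $R>r^4N/100$ is at most $0.01$.*

**Proof:** Put $k:=\lfloor r^4N/100\rfloor+1$. We may assume $k\le D$. The *record* of a run lists, for each call, the active term and whether a projection step and a disclosure took place. There are at most $(4(N+2))^T\le n^T$ records. Fix a possible record $\omega$ with at least $k$ projection steps. We compare two auxiliary runs.

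*The forced run.* Here the black box takes the decisions in steps 1–3 from $\omega$, without testing anything. Its *transcript* consists of:

- the vectors $Pu$ added in projection steps;
- the number $a_i^Tx$ or $x^TBx$, whenever $\omega$ declares piece $i$ or the inner wall active;
- the pairs $(v_i,a_i)$ of disclosed pieces.

The transcript determines $S$, the answers and the subsequent calls. If the true run has record $\omega$, it coincides with the forced run.

Each number in the transcript is a known linear functional of one component of

$$\Theta:=(a_1,\dots,a_N,B)=\Theta_0+\mu\Xi,$$

where $\Theta_0$ depends only on $(H,V)$. Let $\mathcal Y\subset\mathcal X$ be spanned by the functionals reported so far, including all coordinates of the disclosed $a_i$. If the new functional lies in $\mathcal Y$, its value is already determined. Otherwise, reporting it is equivalent to reporting $\zeta:=\langle\Theta,e\rangle$, where $e$ is its normalized component orthogonal to $\mathcal Y$.

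Given $(H,V)$ and the past, the component of $\Xi$ orthogonal to $\mathcal Y$ is standard normal. So $\zeta$ has conditional density at most $1/(\mu\sqrt{2\pi})$. At a disclosure, the unreported component of $a_i$ is that of $v_i$ plus $\mu$ times a fresh standard normal vector. On $\mathcal G$ we have $|\zeta|\le\|\Theta\|\le n$.

*The blind run.* This is the forced run with each $\zeta$ replaced by an independent uniform variable on $[-n,n]$. At a disclosure, $a_i$ is assembled from its reported components and a remainder generated as just described.

On $[-n,n]$ the density of $\zeta$ in the forced run is at most $n^5$ times the uniform density. All other transitions of the two runs agree. Hence, given $(H,V)$, the law of the forced transcript, restricted to the event that all $|\zeta|\le n$, is at most $n^{5T}$ times the law of the blind transcript. Let $\mathcal A$ be the event that $\|Pu\|>r\|u\|$ holds at the start of each of the first $k$ projection steps. It follows that

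$$\Pr(\mathcal G,\ \text{the record is }\omega)\le n^{5T}\,{\Pr}_{\rm blind}(\mathcal A).\tag{13}$$

In the blind run, $(H,V)$ enters only through the reported vectors $Pu$ and $v_i$. Let $S'\subset H^\perp$ be spanned by the vectors $u-Pu$ from earlier projection steps. By orthogonal invariance and induction over the reports, given the past we have $H=S\oplus H'$, where $H'$ is a uniformly distributed subspace of $(S+S')^\perp$ of dimension $D-\dim S$. Given also $H$, the undisclosed $v_i$ retain their original law.

During the first $k$ projection steps, $\dim(S+S')^\perp\ge n-2D\ge n/2$. The vector $u$ is determined by the past and is orthogonal to $S$. So $Pu=P_{H'}u'$, where $u'$ is the projection of $u$ onto $(S+S')^\perp$. If $u'\ne0$, the ratio $\|P_{H'}u'\|/\|u'\|$ has conditional mean at most $\sqrt{2D/n}\le r/2$. By concentration on the sphere [10], it exceeds $r$ with conditional probability at most $e^{-cr^2n}$.

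Thus ${\Pr}_{\rm blind}(\mathcal A)\le e^{-ckr^2n}$. Summing (13) over $\omega$ gives

$$\Pr(\mathcal G,\ R\ge k)\le\exp\big(6T\log n-c\,r^6nN/100\big).$$

By (5), this is at most $0.01$ when $c_0$ is small and $C_0$ is large. □

### 5.2. Exposed pieces

We introduce an observer who has no influence on the run. The observer knows $H$ and $Z$ from the start. Given this information, the blocks

$$\gamma_i:=(\sqrt D\,v_i,\ \xi_i)\in H\times\mathbb R^n$$

are independent standard normal vectors. To *expose* piece $i$ means to show $\gamma_i$ to the observer.

At call $t$ the observer is first told the active term and $f(x)$. Let $\mathcal F_t^-$ denote the observer's information at that moment. A piece $i$ that is not yet exposed is then exposed if

- it is *heavy*, meaning that $\|\mathbb E[v_i\mid\mathcal F_t^-]\|>r^2$, or
- it is disclosed in this call.

Let $\mathcal F_t$ be the resulting information and $U_t$ the set of pieces still unexposed. Initially $\mathcal F_0=\sigma(H,Z)$ and $U_0=\{1,\dots,N\}$. The set $U_t$ is $\mathcal F_t^-$-measurable. The trial point of call $t+1$ and everything computed in its step 1 are $\mathcal F_t$-measurable.

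Given $\mathcal F_{t-1}$, the walls and the exposed pieces have known values at the next trial point. The event that a given term is active is therefore convex in the unexposed blocks, and on this event $f(x)$ is a constant or a linear functional of them. Once $f(x)$ is known, the new information consists of one linear equation or inequality for each block separately.

By induction, the blocks $\gamma_i$, $i\in U_{t-1}$, are *independent restricted Gaussians*, given $\mathcal F_{t-1}$ and also given $\mathcal F_t^-$. In particular, exposing some of them does not change the law of the others. Hence

$$\|\mathbb E[v_i\mid\mathcal F_t]\|\le r^2\quad\text{for all }i\in U_t.\tag{14}$$

**Lemma 6.** *With probability at least $0.99$, at most $N/4$ pieces are heavy when they are exposed.*

**Proof:** Put $d_{t,i}:=\mathbb E[v_i\mid\mathcal F_t^-]-\mathbb E[v_i\mid\mathcal F_{t-1}]$ for $i\in U_{t-1}$, and $d_{t,i}:=0$ otherwise. For fixed $i$ these are martingale differences. If $i\in U_{t-1}$, their sum up to time $t$ equals $\mathbb E[v_i\mid\mathcal F_t^-]$. So a piece that is heavy at its exposure has $\|\sum_{t=1}^Td_{t,i}\|>r^2$.

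Given $\mathcal F_{t-1}$, apply Lemma 4(b) to the vector of all unexposed blocks and the active term. Given the active term, apply Lemma 4(c) to the value. The two changes of the conditional mean are orthogonal in $L^2$, so

$$\mathbb E\sum_i\|d_{t,i}\|^2\le\frac{4\log(N+2)+6}D.$$

By orthogonality over $t$ and (5), the expected number of heavy pieces is at most $CT\log n/(Dr^4)\le Cc_0N$. Markov's inequality completes the proof. □

Inequality (14) concerns one piece at a time. The next lemma gives a bound of the same order for all unexposed pieces together.

**Lemma 7.** *Suppose that for each $t=0,\dots,T$ at most $n$ vectors are specified, each of them $\mathcal F_t$-measurable. With probability at least $0.99$, every vector $y$ specified at any time $t$ satisfies*

$$\sum_{i\in U_t}(v_i^Ty)^2\le9r^4\|y\|^2.\tag{15}$$

**Proof:** By (7) and Doob's maximal inequality, with probability at least $0.995$ we have $\mathbb E[\kappa\mid\mathcal F_t]\le r^4$ for all $t$.

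Let $M$ have the columns $m_i:=\mathbb E[v_i\mid\mathcal F_t]$, $i\in U_t$. Conditional independence gives

$$m_i^Tm_j=\mathbb E[v_i^Tv_j\mid\mathcal F_t]\qquad(i\ne j).$$

The off-diagonal part of $V^TV$, and each of its principal submatrices, has norm at most $2\kappa$. Together with (14), this shows that on the above event

$$\|M\|^2\le r^4+2\,\mathbb E[\kappa\mid\mathcal F_t]\le4r^4.$$

Let $\|y\|=1$ and $X:=((v_i-m_i)^Ty)_{i\in U_t}$. For a unit vector $\alpha$, Lemma 4(a) gives $\Pr(\alpha^TX>r^2/2\mid\mathcal F_t)\le e^{-Dr^4/16}$. Using a $\frac12$-net of the unit sphere with at most $5^N$ points, we obtain

$$\Pr(\|X\|>r^2\mid\mathcal F_t)\le5^Ne^{-Dr^4/16}\le e^{-cn^{5/8}}$$

by (5). There are at most $2n^3$ specified vectors, so the total probability of these events is below $0.005$. Outside the exceptional events, $\|M^Ty+X\|\le3r^2$, which is (15). □

It remains to count disclosures. A disclosure enlarges $S$ and may thereby cause further disclosures. We show that this feedback is a contraction.

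**Lemma 8.** *With probability at least $0.96$, the event $\mathcal G$ occurs, $|U_T|\ge N/2$, and (15) holds for $t=T$ and the output $y=\hat x$.*

**Proof:** We define subspaces $W_0\subset W_0^+\subset W_1\subset\cdots\subset W_T$. Put $W_0:=\{0\}$. Obtain $W_{t-1}^+$ from $W_{t-1}$ by adding the vector of the projection step in call $t$, if there is one. With $I_t:=U_{t-1}\setminus U_t$, put

$$W_t:=W_{t-1}^++\operatorname{span}\{v_j\mid j\in I_t\}.$$

After step 1 of call $t$ we have $S\subset W_{t-1}^+$. Define

$$\psi_i:=\|P_{W_{t-1}^+}v_i\|^2\ \ (i\in I_t),\qquad\psi_i:=\|P_{W_T}v_i\|^2\ \ (i\in U_T),\qquad\Psi:=\sum_{i=1}^N\psi_i.$$

*An orthonormal basis.* The passage from $W_{t-1}$ to $W_{t-1}^+$ adds at most one new unit vector $b$, which is $\mathcal F_{t-1}$-measurable. This happens at most $R$ times.

For the passage from $W:=W_{t-1}^+$ to $W_t$, choose an orthonormal basis $(e_l)$ of $\operatorname{span}\{v_j\mid j\in I_t\}$ that diagonalizes the quadratic form $\|P_W\cdot\|^2$. The vectors $e_l-P_We_l$ are then mutually orthogonal. Normalize them to obtain vectors $b_l$, leaving zero vectors unchanged. The nonzero $b_l$ form an orthonormal basis of $W_t\cap W^\perp$. Put

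$$y_l:=2P_We_l\ \text{ if }\|P_We_l\|^2\le\tfrac12,\qquad y_l:=b_l\ \text{ otherwise}.$$

These vectors are $\mathcal F_t$-measurable. In both cases, for every $v\in\mathbb R^n$,

$$(v^Tb_l)^2\le4(v^Te_l)^2+(v^Ty_l)^2,\qquad\|y_l\|\le2\|P_We_l\|.\tag{16}$$

Apply Lemma 7 to the vectors $b$ at time $t-1$, to the vectors $y_l$ at time $t$, and to $\hat x$ at time $T$. Include also, at time $t-1$, the vector $Pu$ formed after step 1 of call $t$. With probability at least $0.96$, the event $\mathcal G$ occurs, $R\le r^4N/100$, and the conclusions of Lemmas 6 and 7 hold. We work on this event from now on.

*A bound on $\Psi$.* Expand each $\psi_i$ in the basis just constructed. A vector $b$ from call $t$ contributes $\sum_{i\in U_{t-1}}(v_i^Tb)^2\le9r^4$ to $\Psi$.

Since $\kappa\le1/2$, we have $\sum_le_le_l^T\preceq2\sum_{j\in I_t}v_jv_j^T$. In particular, $\sum_l\|y_l\|^2\le8\sum_{j\in I_t}\psi_j$. By (15) and (16), the vectors $b_l$ from call $t$ contribute

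$$\sum_{i\in U_t}\sum_l(v_i^Tb_l)^2\le8\sum_{i\in U_t}\sum_{j\in I_t}(v_i^Tv_j)^2+72r^4\sum_{j\in I_t}\psi_j.$$

Sum over $t$ and use $\sum_{i\ne j}(v_i^Tv_j)^2\le N\kappa^2$. This gives

$$\Psi\le9r^4R+8N\kappa^2+72r^4\Psi.$$

As $72r^4\le1/2$, we conclude that

$$\Psi\le18r^4R+16N\kappa^2<Nr^8/4.\tag{17}$$

*Disclosures.* Let $i\in I_t$ be active in call $t$, and suppose that $\psi_i\le r^8$. Write $x=P_Sx+u$ as in (9). By (15) and (9),

$$v_i^Tu=v_i^TPu\le3r^2\|Pu\|\le s\|u\|.$$

Since $S\subset W_{t-1}^+$, (8) now yields

$$a_i^Tx\le(r^4+n^{-2})\|x\|+s\|u\|\le2s\|x\|.$$

An active piece is at least as large as the outer wall, so $\|x\|\le2$. Then $a_i^Tx\le s\|u\|+3r^4$, and piece $i$ is not disclosed in this call.

Thus every piece that is exposed through a disclosure has $\psi_i>r^8$. By (17) there are fewer than $N/4$ such pieces. All other exposed pieces are heavy, and there are at most $N/4$ of those. □

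### 5.3. The threshold

**Theorem 2.** *Assume (4). For every randomized method with at most $T$ calls there exist a convex function $f$ and a black box (2) with $\varepsilon=\Delta+9r^4$ such that*

$$\Pr\big(f(\hat x)-\bar f\ge(1-20r^2)\Delta\big)\ge0.9.$$

*The function $f$ is 2-Lipschitz, has a minimizer in the unit ball, and $\ell_f$ has mean at most $13r^3$ on the unit sphere.*

**Proof:** Consider first a deterministic method and the event of Lemma 8. If $\|\hat x\|>1$, then $f(\hat x)>0$. Otherwise (15) provides $i\in U_T$ with

$$|v_i^T\hat x|\le3r^2\sqrt{2/N}\le18r^2\Delta,$$

so that $f(\hat x)\ge-18r^2\Delta-n^{-2}$. In both cases Lemma 2 and $1/n\le r^2\Delta$ give $f(\hat x)-\bar f\ge(1-20r^2)\Delta$.

A randomized method is deterministic once its seed is fixed. Averaging over the seed, the event $\mathcal G$ and this inequality hold together with probability at least $0.96$. Hence some realization of $(H,V,\Xi)$ in $\mathcal G$ has the required probability over the seed. Lemmas 2 and 3 give the remaining assertions. □

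We can now state the main result.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $0<\delta\le c$ and $\varepsilon>0$.*

*(a) If $\delta>\varepsilon$, then $T_{\mathcal M}(n,\varepsilon,\delta)\le Cn\log(n/(\delta-\varepsilon))$.*

*(b) If $\delta<\varepsilon$ and $n\ge C\min\{\delta,\varepsilon-\delta\}^{-18}$, then*

$$\frac{c\,n}{\delta^2\log n}\le T_{\mathcal M}(n,\varepsilon,\delta)\le\frac{C\,n\log^2n}{\delta^2}.$$

**Proof:** The upper bounds follow from Theorem 1. For the lower bound put

$$\eta:=\min\{\delta,\varepsilon-\delta\},\qquad r:=\eta/2,\qquad\Delta:=13r^3(\delta+r).$$

The first three conditions in (4) hold by the assumptions on $\delta$ and $n$. The fourth holds whenever $T\le cn/(\delta^2\log n)$.

Divide the function and the answers in Theorem 2 by $13r^3$. The resulting function belongs to $\mathcal M$. The subgradient error is $\delta+r+9r/13\le\varepsilon$. With probability at least $0.9$, the error of the output is at least $(1-20r^2)(\delta+r)>\delta$. □

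**Theorem 4.** *For every $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ with the following property. If $0<\varepsilon\le c_\theta$, $0<\delta\le\theta\varepsilon$ and $n\ge C_\theta\,\delta^{-2}\varepsilon^{-5/2}$, then*

$$T_{\mathcal L}(n,\varepsilon,\delta)\ge\frac{c_\theta\,n\,\varepsilon^{3/2}}{\delta^2\log n}.$$

*In particular, for a suitable $\varepsilon$ of order $n^{-2/9}$,*

$$T_{\mathcal L}(n,\varepsilon,\theta\varepsilon)=\Omega\big(n^{10/9}/\log n\big),\qquad\text{while}\qquad T_{\mathcal L}(n,\varepsilon,\varepsilon/\theta)=O(n\log n),$$

*with constants that depend only on $\theta$.*

**Proof:** Put $r^4:=(1-\theta)\varepsilon/9$ and $\Delta:=(1+1/\theta)\delta$. For small $\varepsilon$ we have $r\le c_0$ and $\Delta\le2\varepsilon\le r^3$. The other conditions in (4) follow from the assumption on $n$ when $T$ is below the asserted bound.

Divide the instance in Theorem 2 by two. The resulting function belongs to $\mathcal L$, and the subgradient error is $(\Delta+9r^4)/2\le\varepsilon$. With probability at least $0.9$, the error of the output is at least $(1-20r^2)(1+1/\theta)\delta/2$. This exceeds $\delta$ for small $\varepsilon$.

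For the last statement take $\delta=\theta\varepsilon$ and $\varepsilon=(C_\theta/(\theta^2n))^{2/9}$, and use Theorem 1(a) for the upper bound. □

## 6. Concluding remarks

The function (6) is fixed before the run, but its black box remembers earlier calls through $S$ and $J$. Our proof uses this memory. It does not cover black boxes whose answer must be a fixed function of $x$.

The bounds are tight up to logarithms for the class $\mathcal M$, in the range of dimensions stated in Theorem 3. We do not claim that this range is the largest possible. For the class $\mathcal L$, a factor $\varepsilon^{-3/2}\log n$ separates Theorem 4 from the bound $O(n/\delta^2)$ that function values alone achieve [17]. We have not determined the optimal power of $\varepsilon$ in that case.
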